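# Cyclic dual proximal gradient algorithms and their exact primal rate for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual proximal gradient (DPG) method minimizes a strongly convex function plus a Lipschitz convex function with primal function error $O(1/k)$ at every iterate. If the second function is a sum of $m$ terms, the dual blocks can instead be updated in turn. We show that this destroys the $O(1/k)$ rate for every $m\ge2$, and we find the rate that replaces it. With the step size of DPG, the worst-case error after $k$ sweeps is $\Theta(k^{-\alpha_m})$ for an explicit algebraic number $\alpha_m\in(\frac12,1)$. For example, $\alpha_2=\frac12+\frac{2\sqrt3}{7}$, and $\alpha_m=\frac12+\frac{\pi+o(1)}{2\ln m}$. With the longer blockwise step size, the exponent is $\frac12+\Theta(1/m)$.

## 1 Introduction

This paper asks what happens to the primal rate of a dual proximal gradient method when its dual variables are updated block by block.

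The DPG method [1] is a dual form of Tseng's alternating minimization algorithm [2]. Its dual function error is $O(1/k)$, which by itself gives only $O(1/\sqrt k)$ for the primal function. Kim and Fessler [3] improved the primal rate to $O(1/k)$ when the second function is Lipschitz. They bounded the primal-dual gap by the dual proximal gradient norm, which decreases monotonically along DPG with a fixed step.

The cyclic version was analyzed by Beck, Tetruashvili, Vaisbourd and Shemtov [4], and it contains Dykstra's splitting [5]. Its dual error is again $O(1/k)$. The best general bound we know for the primal function at its last iterate is the resulting $O(1/\sqrt k)$; see [4, 6]. For related block methods, $O(1/k)$ gap bounds are available at averaged or selected iterates [7, 8]. Faster last-iterate rates are known under additional geometric assumptions [9].

We show that neither $1/2$ nor $1$ is the correct exponent. For $T>0$ put
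$$\delta(T):=\frac1{\sqrt{1+T^2}},\qquad \alpha(T):=\frac{1+\delta(T)}2,$$
and for $m\ge2$ let $T_m$ be the unique positive solution of
$$\sum_{j=1}^{m-1}\sqrt{1+\frac1{T^2\sin^2(\pi j/m)}}=3m+1.\tag{1.1}$$
With $m$ blocks and the step size of DPG, the worst-case primal error after $k$ sweeps is $\Theta(k^{-\alpha_m})$, where $\alpha_m:=\alpha(T_m)$. In earlier bounds for cyclic methods, such as [10], the number of blocks enters the constant. Here it determines the exponent.

The proofs borrow several ideas. Summing monotonicity inequalities over time lags goes back to Zames and Falb [11]. Our potential function is modeled on Weiss's monotonicity formula [12], and it uses a moving average of past iterates as a comparison point, as do Zamani and Glineur [13]. The lower bound prescribes a trajectory and then interpolates it, as in performance estimation [14].

Section 2 states the problem, and Section 3 gives the method and its standard analysis. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes, and the longer proofs are in the Appendix.

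## 2 Optimization problem and its dual

### 2.1 The problem

Consider
$$x_*:=\operatorname*{argmin}_x\Big\{H(x):=f(x)+\sum_{i=1}^m g_i(A_ix)\Big\},\tag{P}$$
where $f$ is proper, closed and $\sigma$-strongly convex on a Euclidean space, and each $g_i$ is convex. Let $A$ stack the matrices $A_i$, and let $g(z):=\sum_i g_i(z_i)$. We use the assumption of [3, Section 4] throughout.

**Assumption 1.** The function $g$ is finite and $\gamma$-Lipschitz.

### 2.2 The dual problem

With $F(y):=f^*(A^\top y)$, $G_i(y_i):=g_i^*(-y_i)$ and $G(y):=\sum_iG_i(y_i)$, the dual problem is
$$y_*\in\operatorname*{argmin}_y\{\tilde q(y):=F(y)+G(y)\}.\tag{D}$$
The primal point attached to $y$ is $x(y):=\nabla f^*(A^\top y)$, so $\nabla F(y)=Ax(y)$.

By Assumption 1, $\operatorname{dom}G$ lies in the ball of radius $\gamma$. Weak duality and Fenchel's equality therefore give, for any $r\in\partial\tilde q(y)$,
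$$H(x(y))-H(x_*)\le H(x(y))+\tilde q(y)=\max_{\bar y}\{\langle\nabla F(y),y-\bar y\rangle+G(y)-G(\bar y)\}\le2\gamma\|r\|.\tag{2.1}$$
This is a variant of [3, Lemma 4.4].

## 3 Cyclic dual-based proximal gradient methods

### 3.1 The method

> **The cyclic DPG (CDPG) method**
>
> Input: $L>0$ and $y^0=0$.
>
> Step $t$ ($t\ge1$): take $i\equiv t\pmod m$, keep the other blocks unchanged, and set
> $$y_i^t=\operatorname{prox}_{G_i/L}\big(y_i^{t-1}-\tfrac1LA_ix(y^{t-1})\big).$$

Sweep $k$ consists of the steps $(k-1)m<t\le km$. Its outputs are $Y_k:=y^{km}$ and $X_k:=x(Y_k)$. We consider two step size rules:
$$\text{(S1)}\quad L\ge\|A\|^2/\sigma,\qquad\qquad\text{(S2)}\quad L\ge\max_i\|A_i\|^2/\sigma.$$
Rule (S1) is that of DPG, and it implies (S2). Rule (S2) covers the dual block proximal gradient method of [4]. It also covers Dykstra's splitting, where $f=\frac12\|\cdot-b\|^2$, $A_i=I$ and $L=1$.

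For either rule, define
$$\mathrm{Err}_m(k):=\sup\frac{H(X_k)-H(x_*)}{L\gamma^2},$$
where the supremum is over all dimensions and all problems with $m$ blocks that satisfy the rule.

Replace $f(x)$, $A$ and $g(z)$ by $f(\sqrt{L/\sigma}\,x)/L$, $A/\sqrt{\sigma L}$ and $g(Lz)/L$. This preserves the ratio above and the dual iterates, so from now on $L=\sigma=1$. The letters $c,C$ denote positive constants that depend only on $m$ and on explicitly fixed parameters.

### 3.2 The standard convergence analysis

Write $x^t:=x(y^t)$, $u^t:=Ax^t$, and
$$d^t:=y^{t-1}-y^t,\qquad w^t:=x^{t-1}-x^t,\qquad v^t:=Aw^t,$$
$$D_k:=Y_{k-1}-Y_k,\qquad\Delta_k:=\tilde q(Y_{k-1})-\tilde q(Y_k).$$
Under (S2), $\|w^t\|\le\|A^\top d^t\|\le\|d^t\|$.

Let $t\ge m$, and let $s\le t$ be the latest step that updated block $i$. Then $d_i^s-u_i^{s-1}\in\partial G_i(y_i^t)$. Hence the blocks
$$r_i^t:=u_i^t+d_i^s-u_i^{s-1}$$
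define a subgradient $r^t\in\partial\tilde q(y^t)$. Since $f^*$ is convex and 1-smooth,
$$\tilde q(y)\ge\tilde q(y^t)+\langle r^t,y-y^t\rangle+\tfrac12\|x(y)-x^t\|^2\quad\text{for all }y.\tag{3.1}$$
Taking $y=y^{t-1}$ gives
$$\tilde q(y^{t-1})-\tilde q(y^t)\ge\|d^t\|^2-\langle v^t,d^t\rangle+\tfrac12\|w^t\|^2\ge\tfrac12\|d^t\|^2.\tag{3.2}$$

**Lemma 3.1.** Under (S2), $\Delta_k\ge\frac12\|D_k\|^2$ for $k\ge2$, and for $k\ge1$,
$$H(X_k)+\tilde q(Y_k)\le C\gamma\|D_k\|,\qquad \tilde q(Y_k)-\tilde q(y_*)\le C\gamma^2/k.$$

*Proof.* The first claim follows from (3.2). The second follows from (2.1) and $\|r^{km}\|\le C\|D_k\|$.

Consequently $e_k:=\tilde q(Y_k)-\tilde q(y_*)$ satisfies $e_1\le K$ and $e_k+e_k^2/K\le e_{k-1}$ for some $K=C\gamma^2$. Induction gives $e_k\le2K/k$. ∎

Lemma 3.1 gives $\Delta_k=O(1/k)$, and hence the primal rate $O(1/\sqrt k)$. To improve it, we limit how much of the dual decrease can occur in the last sweep.

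## 4 Rate of convergence of the primal function

### 4.1 Preliminaries

For $k\ge3$, let $R_k$ be the average of $r^t$ over sweep $k$. Averaging (3.1), and using $\tilde q(y^t)\ge\tilde q(Y_k)$, gives
$$\tilde q(y)\ge\tilde q(Y_k)+\langle R_k,y-Y_k\rangle-C(\Delta_k+\Delta_{k-1})\quad\text{for all }y.\tag{4.1}$$

Our estimates hold up to telescoping terms, which we now name. A scalar sequence $\vartheta_k$ is a *corrector* if $|\vartheta_k|\le C\|D_k\|^2$. A vector sequence $\Theta_k$ is a *corrector* if $\|\Theta_k-\Lambda X_k\|\le C\|D_k\|$ for a fixed linear map $\Lambda$ with $\|\Lambda\|\le C$.

We call CDPG *$(\nu,T)$-dissipative* if there are correctors $\vartheta,\Theta,\Xi$ such that, for $k\ge3$,
$$\Delta_k+\vartheta_{k-1}-\vartheta_k\ge\frac\nu2\|D_k+\Theta_{k-1}-\Theta_k\|^2+\frac{\|R_k-\nu D_k+\Xi_{k-1}-\Xi_k\|^2}{2\nu T^2}.\tag{4.2}$$
To interpret this, omit the correctors and suppose $\Delta_k=\langle R_k,D_k\rangle$. Then (4.2) bounds the angle between $R_k$ and $D_k$ by $\arctan T$.

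Let $\theta_j:=\pi j/m$, and let $\rho_j$ be the $j$th summand of (1.1) at $T=T_m$. Put
$$\kappa_j:=\frac{1+\rho_j^{-1}}2,\qquad\nu_m:=1-\frac1{2m}\sum_{j=1}^{m-1}\kappa_j=\frac1{4m}\sum_{j=1}^{m-1}(\rho_j-\rho_j^{-1})\in(\tfrac12,1).\tag{4.3}$$
The second expression for $\nu_m$ follows from (1.1).

**Lemma 4.1.** Under (S1), CDPG is $(\nu_m,T_m)$-dissipative.

*Proof.* See Appendix 7.1. ∎

**Lemma 4.2.** Under (S2), CDPG is $(\frac12,T)$-dissipative with $T^2=\frac13+\cot^2(\pi/m)$. For $m=2$ it is also $(\frac23,\frac1{\sqrt8})$-dissipative.

*Proof.* Number the steps of sweep $k$ by $1,\dots,m$. Put $w=(w^1,\dots,w^m)$, $\mathcal A=\operatorname{diag}(A_i)$ and $a_i=\frac1m\sum_{t=1}^mx^t-x^{i-1}$. Replacing each update from sweep $k-1$ in $R_k$ by its counterpart in sweep $k$ shows that $R_k=D_k+\mathcal Aa$, up to a corrector difference.

If $\sum_iw^i=0$, then $\sum_i a_i=0$ and $a_{i+1}-a_i=w^i$ cyclically. Since $(e^{2\mathrm i\theta_j}-1)^{-1}=-\frac12-\frac{\mathrm i}2\cot\theta_j$, this gives $a=-\frac12w+\Omega w$, where $\Omega$ is a circulant of norm $\frac12\cot(\pi/m)$. In general $\sum_iw^i=X_{k-1}-X_k$ is a corrector difference. So, up to such a difference,
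$$R_k=D_k-\tfrac12\mathcal Aw+\mathcal A\Omega w.$$

Cocoercivity of $\nabla f^*$ gives $\langle\mathcal Aw,D_k\rangle-\|w\|^2\ge0$. Subtract half of this from the sum of (3.2) over the sweep. As $\|\mathcal A\|\le1$, we obtain
$$\Delta_k\ge\tfrac14\|D_k\|^2+\tfrac34\|D_k-\mathcal Aw\|^2+\tfrac14\|w\|^2.$$
By Cauchy–Schwarz, the last two terms sum to at least $T^{-2}\|\frac12(D_k-\mathcal Aw)+\mathcal A\Omega w\|^2$. This is the first claim.

For $m=2$ we have $\Omega=0$. Subtracting the whole cocoercivity term gives $\Delta_k\ge\frac13\|D_k\|^2+6\|\frac13D_k-\frac12\mathcal Aw\|^2$, which is the second claim. ∎

### 4.2 Relating dissipation to the decrease in the last sweep

**Lemma 4.3.** Suppose that (S2) holds and CDPG is $(\nu,T)$-dissipative, with $0<\nu<1$ and $T>0$. Then
$$\Delta_N\le C\gamma^2N^{-1-\delta(T)}\qquad(N\ge2).$$

*Proof.* See Appendix 7.2. ∎

### 4.3 New convergence analysis of CDPG

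**Theorem 4.1.** For every $k\ge1$,
$$H(X_k)-H(x_*)\le H(X_k)+\tilde q(Y_k)\le C\,L\gamma^2\,k^{-\alpha(T)}.$$
Under (S1), this holds with $T=T_m$. Under (S2), it holds with $T^2=\frac13+\cot^2(\pi/m)$, and with $T^2=\frac18$ if $m=2$.

*Proof.* Lemmas 4.1–4.3 bound $\Delta_k$, and Lemma 3.1 converts this into a bound on the gap. For $k=1$, use $\|D_1\|\le\gamma$. ∎

## 5 Worst-case problems with rate $k^{-\alpha_m}$

The hard instances make the dual iterates follow a spiral on which they gain speed.

Fix $T>0$, and write $\delta=\delta(T)$, $\alpha=\alpha(T)$ and $\omega^2=\alpha(1-\alpha)$. Let $\phi(\tau)\in L^2(\mathbb R)$ be the function $e^{-\omega^2(\cdot-\tau)^2}$, normalized to unit norm. Then
$$\langle\phi(\tau_1),\phi(\tau_2)\rangle=e^{-\omega^2(\tau_1-\tau_2)^2/2}.$$
With dots denoting derivatives, define for $s\ge1$
$$a(s):=s^\alpha\phi(\ln s),\qquad b(s):=\delta^{-1}s^{\alpha-1}\big(\alpha\phi(\ln s)-\dot\phi(\ln s)\big).$$
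For two curves $u,w$ put
$$B[u,w](s,\bar s):=\int_s^{\bar s}\langle u(\varsigma)-u(s),\dot w(\varsigma)\rangle\,d\varsigma,\qquad\tau:=\ln(\bar s/s).$$
We write $u=O_1(s^p)$ if $\|u\|\le Cs^p$ and $\|\dot u\|\le Cs^{p-1}$.

**Lemma 5.1.**

1. We have $b=\dot a+Tn$, where $n\perp\dot a$ and $\|n\|^2=\|\dot a\|^2=\alpha s^{\delta-1}$.
2. We have $B[b,a]\ge c\,\bar s^{\,\delta}\min\{\tau^2,1\}$.
3. If $u,w=O_1(s^{\alpha-1})$, then $|B[u,w]|\le C\min\{\tau^2,1\}$. The same bound holds if $w=a$, $u=O_1(s^{-1})$, and $u(s)$ is a superposition with bounded total weight of the vectors $\phi(\ln\varsigma),\dot\phi(\ln\varsigma)$, $\varsigma\in[s,s+1]$.

*Proof.* Since $\phi\perp\dot\phi$ and $\|\dot\phi\|=\omega$, we have $\langle b,\dot a\rangle=\|\dot a\|^2=\delta^2\|b\|^2=\alpha s^{\delta-1}$. This proves part 1.

Direct computation and the inequality $(1-x)e^x\le1$ give part 2:
$$B[b,a]=\frac\alpha\delta\bar s^{\,\delta}\Big[1-\big(1-(1-\alpha)\tau\big)e^{(1-\alpha)\tau}e^{-\omega^2\tau^2/2}\Big]\ge\frac\alpha\delta\bar s^{\,\delta}\big(1-e^{-\omega^2\tau^2/2}\big).$$

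In part 3, the derivative bounds settle the case $|\tau|\le1$. Since $\langle u,\dot w\rangle$ is integrable on $[1,\infty)$, it remains to bound $\langle u(s),w(\bar s)\rangle$ uniformly in $s,\bar s$. Cauchy–Schwarz does this unless $w=a$ and $\bar s^{\,\alpha}>s$. In that case $\tau\ge(1-\alpha)\ln\bar s$, and the Gaussian decay of the inner products dominates the factor $\bar s^{\,\alpha}$. ∎

The next Lemma realizes this spiral as a run of CDPG.

**Lemma 5.2.** Let $M$ be a real symmetric $m\times m$ circulant with Fourier eigenvalues $\mu_0,\dots,\mu_{m-1}\ge0$, where $\mu_0,\mu_1>0$. Let $\kappa_j=\kappa_{m-j}\in(0,1)$ be arbitrary, and suppose that $\nu,T>0$ satisfy
$$\nu=1-\frac1{2m}\sum_{j=1}^{m-1}\mu_j\kappa_j,\qquad\nu T=\frac1{2m}\sum_{j=1}^{m-1}\frac{\mu_j\sqrt{\kappa_j(1-\kappa_j)}}{\sin\theta_j}.\tag{5.1}$$
For every large $k$ there is a finite-dimensional problem (P), with $\sigma=1$ and $A=M^{1/2}\otimes I$, on which CDPG with $L=1$ satisfies
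$$H(X_k)-H(x_*)\ge c\,\gamma^2k^{-\alpha(T)}.$$

*Proof.* See Appendix 7.3. ∎

We can now state the main result.

**Theorem 5.1.** For every $m\ge2$, under (S1),
$$\boxed{\ \mathrm{Err}_m(k)=\Theta(k^{-\alpha_m}),\qquad\alpha_m=\frac12+\frac1{2\sqrt{1+T_m^2}},\ }$$
where $T_m$ solves (1.1).

*Proof.* Theorem 4.1 gives the upper bound. For the lower bound, apply Lemma 5.2 with $M=I$ and the $\kappa_j$ of (4.3). Then
$$\frac{\sqrt{\kappa_j(1-\kappa_j)}}{\sin\theta_j}=\frac{T_m}2(\rho_j-\rho_j^{-1}),$$
so (5.1) holds with $(\nu,T)=(\nu_m,T_m)$. ∎

**Theorem 5.2.** Under (S2), let $\beta_m$ be the supremum of all $\beta$ with $\mathrm{Err}_m(k)=O(k^{-\beta})$. Then $\beta_2=\frac12+\frac{\sqrt2}3$, and for every $m\ge2$,
$$\frac12+\frac1{2\sqrt{\frac13+\csc^2(\pi/m)}}\le\beta_m\le\frac12+\frac1{2\sqrt{1+\frac18\csc^2(\pi/m)}}.$$
In particular, $\beta_m=\frac12+\Theta(1/m)$.

*Proof.* Theorem 4.1 bounds $\beta_m$ from below. In Lemma 5.2 take $\kappa_j=\frac23$ and $\mu_0=\varepsilon$. Divide the mass $m-\varepsilon$ equally among the indices in $\{1,m-1\}$, and set the other $\mu_j$ to zero. Then $\|A_i\|^2=M_{ii}=1$, so (S2) holds. As $\varepsilon\to0$, (5.1) gives $T\to\csc(\pi/m)/\sqrt8$. For $m=2$ this matches Theorem 4.1. ∎

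**Remark 5.1.** Equation (1.1) gives $T_2^{-2}=48$ and $T_3^{-2}=18$. Thus
$$\alpha_2=\tfrac12+\tfrac{2\sqrt3}7\approx0.9949,\qquad\alpha_3=\tfrac12+\tfrac12\sqrt{\tfrac{18}{19}}\approx0.9867.$$
For large $m$, rewrite (1.1) as $\sum_j(\sqrt{T^2+\csc^2\theta_j}-T)=(2m+2)T$. Each summand lies between $\max\{\csc\theta_j-T,0\}$ and $\csc\theta_j$. Using the lower estimate only where $\min\{j,m-j\}\le m/\ln m$ gives $T_m=\frac1\pi\ln m+O(\ln\ln m)$. Hence $\alpha_m=\frac12+\frac{\pi+o(1)}{2\ln m}$.

**Remark 5.2.** The loss concerns the last iterate. By Lemma 3.1, some $j\in[k/2,k]$ has $\Delta_j=O(1/k^2)$, so the best iterate has primal error $O(1/k)$. As is usual for dimension-free lower bounds, the hard instance depends on $k$.

## 6 Conclusions

The $O(1/k)$ primal rate of DPG does not survive cyclic updating, even with two blocks and an unchanged step size. The true exponent is $\alpha_m$, which exceeds the previously available $1/2$ for every $m$.

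For the blockwise step size we found the exponent when $m=2$, and its distance from $1/2$ up to a constant factor in general. Its exact value for $m\ge3$ remains open. Our lower bounds use a nonquadratic $f$, so they do not determine the exponent of Dykstra's splitting.

## 7 Appendix

### 7.1 Proof of Lemma 4.1

Write $T=T_m$ and $\nu=\nu_m$. For $1\le\ell<m$, put $\ell'=\min\{\ell,m-\ell\}$.

*Step 1: weights for the time lags.* We claim that there are weights $\lambda_\ell\ge0$, given by a nonincreasing function of $\ell'$, such that
$$\sum_{\ell=1}^{m-1}\lambda_\ell\frac{\sin^2\ell\theta_j}{\sin^2\theta_j}=\frac{\rho_j-1}2\qquad(1\le j<m).\tag{7.1}$$
With $s=\sin^2\theta_j$ and $a=T^{-2}$, we have
$$(\rho_j-1)s=\sqrt{s^2+as}-s=\frac1\pi\int_0^a\frac s{s+z}\sqrt{\frac{a-z}z}\,dz.$$
Write $z=(1-\beta)^2/(4\beta)$ with $0<\beta<1$. The Poisson kernel expansion, grouped by residues modulo $m$, gives
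$$\frac s{s+z}=2\,\frac{1-\beta}{1+\beta}\sum_{\ell=1}^{m-1}\frac{\beta^\ell+\beta^{m-\ell}}{1-\beta^m}\sin^2\ell\theta_j.$$
These coefficients lie in $[0,2]$ and decrease with $\ell'$. Integrating them proves the claim.

By Parseval's identity, $\sum_{j=1}^{m-1}\sin^2\ell\theta_j/\sin^2\theta_j=\ell(m-\ell)$. So (7.1) and (1.1) give $\sum_\ell\lambda_\ell\,\ell(m-\ell)=m+1$. Apply Chebyshev's sum inequality, with weights $\ell(m-\ell)$, to the oppositely ordered sequences $\lambda_\ell$ and $1/(m-\ell')$. This yields
$$\sum_\ell\lambda_\ell\ell'\le(m+1)\frac{\sum_\ell\ell'}{\sum_\ell\ell(m-\ell)}=\frac{6\lfloor m^2/4\rfloor}{m(m-1)}\le2\qquad(m\ge3).\tag{7.2}$$

*Step 2: a positive semidefinite lower bound.* Under (S1), $\nabla F$ is 1-cocoercive and $\|v^t\|\le\|w^t\|$. Hence (3.2) gives $\Delta_k\ge\mathcal E_k^0$, where, with $t$ ranging over sweep $k$,
$$\mathcal E^0_k:=\sum_t\Big[\tfrac12\|d^t\|^2+\tfrac12\|d^t-v^t\|^2-\sum_\ell\lambda_\ell\big\langle u^{t-\ell'}-u^t,\ y^{t-\ell'}-y^t-(u^{t-\ell'}-u^t)\big\rangle\Big].$$
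This expression is a sum over the scalar coordinates of $y$. The *data* of a coordinate are its entries of $D_{k-1}$, $D_k$ and $u^t$ for $(k-2)m\le t\le km$. Call the data *periodic* if the two decrements agree and the entries of $u^t$ have period $m$.

We now find $\mathcal E_k$ and a corrector $\vartheta$ such that
$$\Delta_k+\vartheta_{k-1}-\vartheta_k\ge\mathcal E_k.$$
Each coordinate will contribute to $\mathcal E_k$ a positive semidefinite form in its data. This form depends only on the coordinate's block, and on periodic data it agrees with the contribution to $\mathcal E_k^0$.

For $m\ge3$, take
$$\mathcal E_k:=\Big(\frac12-\frac14\sum_\ell\lambda_\ell\ell'\Big)\|D_k\|^2+\sum_t\Big[\frac12\|d^t-v^t\|^2+\sum_\ell\lambda_\ell\Big\|\sum_{s=t-\ell'+1}^t\big(v^s-\tfrac12d^s\big)\Big\|^2\Big].$$
Any $\ell'$ consecutive steps act on different blocks. Therefore $\sum_t\|y^{t-\ell'}-y^t\|^2=\ell'\|D_k\|^2$ up to a corrector difference, and so $\mathcal E_k=\mathcal E_k^0$ up to one. Positivity follows from (7.2).

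For $m=2$ we have $\lambda_1=3$. Let $d$ and $d+\epsilon$ be the two decrements of a coordinate. Let $a,b$ be its entries of $v^t$ at its update in sweep $k-1$ and at the following step. Shifting terms by one sweep costs a corrector difference and makes its contribution
$$d^2-4ad+\tfrac72(a^2+b^2).$$
Monotonicity of $\partial G_i$ says that $(\epsilon+a+b)(d+\epsilon)$, summed over the coordinates, is nonpositive. At the cost of another corrector difference, we may therefore add $\frac12\epsilon^2+(a+b)(d+\epsilon)$, which vanishes on periodic data. The result is
$$\tfrac12(\epsilon+a+b)^2+\tfrac12(a-b)^2+\tfrac52\big(a-\tfrac35d\big)^2+\tfrac52\big(b+\tfrac15d\big)^2\ge0.$$

*Step 3: periodic data.* Take one coordinate with periodic data. Let $d$ be its decrement, $\mathcal E$ its contribution, and $R$ its entry of $R_k$. Shift time so that it is updated at step 1. Put $\zeta=e^{2\pi\mathrm i/m}$ and $\hat v_j=\sum_{t=1}^mv^t\zeta^{-j(t-1)}$, so that $\hat v_0=0$.

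Parseval's identity, (7.1), (1.1) and (4.3) give
$$\mathcal E=d^2+\frac1{2m}\sum_{j=1}^{m-1}\big[\rho_j|\hat v_j|^2-(\rho_j+1)d\operatorname{Re}\hat v_j\big]=\frac\nu2d^2+\frac1{2m}\sum_{j=1}^{m-1}\rho_j|\hat v_j-\kappa_jd|^2.$$
Moreover $R=d+\frac1m\sum_{t=1}^mu^t-u^0$. Since $\operatorname{Re}(1-\zeta^j)^{-1}=\frac12$, this means
$$R-\nu d=-\frac1m\sum_{j=1}^{m-1}\frac{\hat v_j-\kappa_jd}{1-\zeta^j}.$$
By (4.3), $\frac1{2m}\sum_j\rho_j^{-1}\csc^2\theta_j=2\nu T^2$. Cauchy–Schwarz now gives
$$\mathcal E\ge\frac\nu2d^2+\frac{(R-\nu d)^2}{2\nu T^2}.\tag{7.3}$$

*Step 4: general data.* By Step 2, $\mathcal E=\|Wz\|^2$ for a matrix $W$, where $z$ is the data vector. By (7.3), the linear map
$$Wz\mapsto\Big(\sqrt{\nu/2}\,d,\ \frac{R-\nu d}{\sqrt{2\nu}\,T}\Big)$$
is well defined and nonexpansive on the image of the periodic data. Compose it with the orthogonal projection onto that image. This extends (7.3) to all data, after adding to $d$ and to $R-\nu d$ linear forms that vanish on periodic data.

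Any such form is a fixed combination of entries of $D_k-D_{k-1}$ and of $u^t-u^{t-m}$, $(k-1)m\le t\le km$. It is therefore a corrector difference. Summing over the coordinates proves (4.2). ∎

### 7.2 Proof of Lemma 4.3

By Lemma 3.1 we may assume $N\ge6$. Write $\delta=\delta(T)$. Let $n_0\ge16$ be a large integer, to be fixed at the end. Until then, constants do not depend on $n_0$.

*Step 1: reversing time.* Index sweep $k$ by $n=N+n_0-k$, and put $n_1=n_0+\lfloor N/2\rfloor$. From now on, subscripts refer to $n$, and $\partial a_n:=a_{n+1}-a_n$. Define
$$y_n:=Y_k-Y_N,\quad S_n:=\tilde q(Y_k)-\tilde q(Y_N),\quad\eta_n:=y_n/n,\quad E_n:=\Delta_n+\Delta_{n+1}+S_n/n.$$
Here $Y_k$, $X_k$, $Y_N$ and $X_N$ keep their original meaning. Then $\partial y_n=D_n$ and $\partial S_n=\Delta_n$. Cauchy–Schwarz gives $\|y_n\|^2\le2nS_n$.

By (3.1), $\|X_k-X_N\|^2\le C\|D_n\|\|y_n\|$. After subtracting constants from $\Theta$ and $\Xi$, we therefore have
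$$\|\Theta_n\|^2+\|\Xi_n\|^2\le C\big(\Delta_n+\sqrt{n\Delta_nS_n}\big)\le CnE_n,\qquad\|\partial\Theta_n\|^2+\|\partial\Xi_n\|^2\le CE_n.\tag{7.4}$$
Put $\tilde D_n=D_n+\partial\Theta_n$ and $e_n=R_n-\nu D_n+\partial\Xi_n$. Since $T^2=(1-\delta^2)/\delta^2$, (4.2) becomes
$$(1-\delta)\,\partial(S_n+\vartheta_n)\ge\frac{\nu(1-\delta)}2\|\tilde D_n\|^2+\frac{\delta^2\|e_n\|^2}{2\nu(1+\delta)}.\tag{7.5}$$

*Step 2: a moving comparison point.* Let $J_n=n^{3/4}$. Starting from $(z_{n_1},\Psi_{n_1})=(y_{n_1},S_{n_1})$, define downwards
$$(z_n,\Psi_n):=\frac{J_n(z_{n+1},\Psi_{n+1})+(y_n,S_n)}{J_n+1},\qquad p_n:=\frac{z_n-y_n}{J_n},$$
with $p_{n_1}=0$. For $n<n_1$ we have
$$p_n=\partial z_n,\qquad\partial(J_np_n)=p_n-D_n,\qquad\Psi_n-S_n=J_n\partial\Psi_n\ge0.$$
By convexity, $\Psi_n\ge\tilde q(Y_N+z_n)-\tilde q(Y_N)$. Applying (4.1) at $Y_N+z_{n+1}$ and at $Y_N$ thus gives
$$\partial\Psi_n-S_n/n\ge\langle R_n,p_n-\eta_n\rangle-CE_n/J_n.\tag{7.6}$$
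We also have
$$\|\partial p_n\|\le\frac{\|p_n\|+\|D_n\|}{J_n},\qquad\partial\eta_n=\frac{D_n-\eta_n}{n+1},\qquad0\le\partial J_n\le n^{-1/4}.\tag{7.7}$$

*Step 3: the potential.* Define
$$\begin{aligned}V_n:={}&(1-\delta)(S_n+\vartheta_n)+\delta\Psi_n-\frac{\nu\|y_n\|^2}{2n}+\frac\nu2J_n\|p_n\|^2\\&-\nu(1+\delta)\langle J_np_n,\eta_n\rangle-\nu(1-\delta)\langle\Theta_n,p_n\rangle+\delta\langle\Xi_n,p_n-\eta_n\rangle.\end{aligned}$$
We drop the index $n$. The symbols $\simeq$ and $\gtrsim$ denote equality and inequality up to $Cn^{-1/4}(E+\|p\|^2+\partial\Psi)$. The product rule, (7.4) and (7.7) give
$$\partial\frac{\|y\|^2}n\simeq2\langle D,\eta\rangle-\|\eta\|^2,\qquad\partial(J\|p\|^2)\gtrsim2\langle p-D,p\rangle,\qquad\partial\langle Jp,\eta\rangle\simeq\langle p-D,\eta\rangle,$$
$$\partial\langle\Theta,p\rangle\simeq\langle\partial\Theta,p\rangle,\qquad\partial\langle\Xi,p-\eta\rangle\simeq\langle\partial\Xi,p-\eta\rangle,\qquad\frac Vn\simeq\frac Sn-\frac\nu2\|\eta\|^2.$$
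Combine these with (7.5) and (7.6), and substitute $\partial\Theta=\tilde D-D$ and $R+\partial\Xi=e+\nu D$. All terms containing $D$ cancel, leaving
$$\partial V-\frac\delta nV\gtrsim\frac{\nu(1-\delta)}2\|\tilde D-p\|^2+\frac{\nu(1+\delta)}2\Big\|p-\eta+\frac{\delta e}{\nu(1+\delta)}\Big\|^2.$$
Since $\|p\|^2\le2\|\tilde D-p\|^2+CE$, the first square absorbs the error in $\|p\|^2$ when $n_0$ is large. Hence
$$V_{n+1}\ge(1+\delta/n)V_n-Cn^{-1/4}(E_n+\partial\Psi_n)\qquad(n_0\le n<n_1).\tag{7.8}$$

*Step 4: summation.* Let $K=\max_{n_0\le n\le n_1}n^{-\delta}S_n$, attained at $n_*$. We claim that
$$K\le Cn_1^{-\delta}S_{n_1+1}.\tag{7.9}$$
This is clear if $n_*=n_1$. Otherwise maximality gives $\Delta_{n_*}\le S_{n_*}/n_*$. At $n=n_*$ we then have $|\vartheta|\le CS/n$ and, by (7.4), $\|\Theta\|^2+\|\Xi\|^2\le CS$. Young's inequality bounds the three inner product terms of $V$, in total absolute value, by $\frac\nu2J\|p\|^2+Cn^{-1/4}S$. Thus, for large $n_0$,
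$$V_{n_*}\ge\frac{1-\nu}2S_{n_*}.$$
At the other end, $p_{n_1}=0$ and (7.4) give $V_{n_1}\le CS_{n_1+1}$.

Since $2J_n\le n$, downward induction gives $\Psi_n\le2Kn^\delta$. Summation by parts then yields
$$\sum_{n=n_0}^{n_1-1}n^{-\delta-1/4}(E_n+\partial\Psi_n)\le Cn_0^{-1/4}K+Cn_1^{-\delta}S_{n_1+1}.$$
Divide (7.8) by $\prod_{j=1}^n(1+\delta/j)$, which is of order $n^\delta$, and sum from $n_*$ to $n_1-1$. We get
$$K\le Cn_1^{-\delta}S_{n_1+1}+Cn_0^{-1/4}K.$$
Fixing $n_0$ large enough proves (7.9).

The decrease in sweep $N$ is $S_{n_0+1}\le(n_0+1)^\delta K$. Lemma 3.1 gives $S_{n_1+1}\le C\gamma^2/N$, and the result follows. ∎

### 7.3 Proof of Lemma 5.2

*Step 1: the trajectory.* Work in $\mathbb R^m\otimes L^2(\mathbb R)$, and let $U$ be the cyclic shift $(Uy)_i=y_{i-1}$. With $\zeta=e^{2\pi\mathrm i/m}$, define the centered sawtooth
$$\xi_i:=\frac{m+1-2i}{2m}=\sum_{j=1}^{m-1}\hat\xi_j\zeta^{j(i-1)},\qquad\hat\xi_j=\frac1{m(1-\zeta^{-j})}.$$
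Let $P$ and $Q$ be the real circulants that annihilate $\mathbf 1$ and whose $j$th eigenvalues are, respectively,
$$\kappa_j\qquad\text{and}\qquad-\sqrt{\kappa_j(1-\kappa_j)}\;\overline{\hat\xi_j}\big/|\hat\xi_j|.$$
Since $\operatorname{Re}\hat\xi_j=\frac1{2m}$ and $|\hat\xi_j|=\frac1{2m\sin\theta_j}$, (5.1) gives
$$P^2+Q^\top Q=P,\qquad(MP\xi)_1=1-\nu,\qquad(MQ\xi)_1=-\nu T.\tag{7.10}$$

Put $\chi=M^{1/2}\xi$ and $\mathsf w=P\chi\otimes\dot a+Q\chi\otimes n$. Define the curves
$$\mathsf y_i(s):=a\big(s+1-\tfrac im\big)\quad(1\le i\le m),\qquad\mathsf x:=\frac{2\nu}{3\sqrt{\mu_0}}\mathbf 1\otimes b+(1-s^{-\alpha})\mathsf w,$$
$$\mathsf z:=A\mathsf y-\mathsf x,\qquad\mathsf g(s):=a(s+1)-a(s)-\big[A\mathsf x(s+\tfrac1m)\big]_1.$$
Fix a large $s_0$, independent of $k$. For $0\le t\le km$, set $s_t=s_0+k-t/m$ and
$$y^t:=U^t\mathsf y(s_t),\qquad x^t:=U^t\mathsf x(s_t),\qquad z^t:=U^t\mathsf z(s_t).$$
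At step $t$ only the block $i\equiv t$ changes, from $a(s_t+1)$ to $a(s_t)$. Also $Ay^t=x^t+z^t$ and $y_i^{t-1}-A_ix^{t-1}-y_i^t=\mathsf g(s_t)$. So, for $f=\frac12\|\cdot\|^2+h$, this is the CDPG trajectory started at $y^0$, provided that
$$z^t\in\partial h(x^t),\qquad-a(s_t)\in\partial g_i(-\mathsf g(s_t)).\tag{7.11}$$

*Step 2: interpolation inequalities.* Taylor's formula, (7.10) and part 1 of Lemma 5.1 give
$$\mathsf g=\tfrac\nu3b+O_1(s^{-1}),\qquad\mathsf z=\sqr{\mu_0}\,\mathbf 1\otimes a+O_1(s^{\alpha-1}),$$
where the coefficient of $\mathbf 1\otimes a$ is $\mu_0^{1/2}$. The first remainder has the form required in part 3 of Lemma 5.1. Moreover $\mathsf w(s)\perp\mathbf 1\otimes a(\bar s)$ for all $s,\bar s$. For large $s_0$, that Lemma therefore gives
$$\min\{B[\mathsf g,a],\ B[\mathsf x,\mathsf z]\}\ge c\,\bar s^{\,\delta}\min\{\tau^2,1\}\qquad(s,\bar s\ge s_0).\tag{7.12}$$

Put $\psi_g(s)=\int_{s_0}^s\langle\mathsf g,\dot a\rangle$ and $\psi(s)=\int_{s_0}^s\langle\mathsf x,\dot{\mathsf z}\rangle$. Each integrand is asymptotic to a positive multiple of $s^{\delta-1}$. Hence $\psi_g,\psi\ge0$ for large $s_0$.

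We claim that for $s=s_t$, $\bar s=s_{\bar t}$ and $\ell=\bar t-t$,
$$\psi(\bar s)-\psi(s)-\langle x^t,z^{\bar t}-z^t\rangle=B[\mathsf x,\mathsf z](s,\bar s)+I_\ell(s,\bar s)\ge0,\tag{7.13}$$
where $I_\ell(s,\bar s):=\langle\mathsf x(s),(I-U^\ell)\mathsf z(\bar s)\rangle$. The equality holds by definition.

If $m$ divides $\ell$, then $I_\ell=0$. In general both curves in $I_\ell$ are $O_1(s^{\alpha-1})$, so $I_\ell$ is bounded. Thus (7.12) settles the case $|\tau|\ge1$.

Suppose that $m\nmid\ell$ and $|\tau|\le1$. Part 1 of Lemma 5.1 and (7.10) give
$$\langle\mathsf w,(I-U^\ell)\mathsf w\rangle=\langle\mathsf w,(I-U^\ell)\chi\otimes\dot a\rangle=c_\ell\|\dot a\|^2,$$
where
$$c_\ell=m\sum_{j=1}^{m-1}\mu_j\kappa_j|\hat\xi_j|^2(1-\cos2\ell\theta_j).$$
This is positive because $\mu_1\kappa_1>0$. Taylor's formula also gives
$$(I-U^\ell)\mathsf z=(I-U^\ell)\big(\chi\otimes\dot a-(1-s^{-\alpha})\mathsf w\big)+O(s^{\alpha-2}).$$
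Since $\alpha>\delta$, it follows that
$$I_\ell(s,s)=(1-s^{-\alpha})s^{-\alpha}c_\ell\|\dot a\|^2+O(s^{\delta-2})\ge cs^{\alpha-2}.$$
The expression in (7.13) is therefore at least
$$cs^\delta\tau^2+cs^{\alpha-2}-Cs^{\delta-1}|\tau|\ge\big(2cs^{(\alpha-\delta)/2}-C\big)s^{\delta-1}|\tau|.$$
This is nonnegative for large $s_0$, which proves (7.13).

*Step 3: the problem.* Let $\varrho=\frac\nu2\|b(s_0)\|$. Since $\|b\|$ decreases, $\|\mathsf g(s)\|\le\varrho$ for all $s\ge s_0$ when $s_0$ is large. Define
$$h(x):=\max_t\{\langle z^t,x\rangle-\psi(s_t)\},$$
$$g_i(z):=\max_t\{-\langle a(s_t),z\rangle-\psi_g(s_t)\}+k^\alpha\max\{\|z\|-\varrho,0\}.$$
By (7.13), the $t$th piece of $h$ is active at $x^t$. By (7.12), the $t$th affine piece of $g_i$ is active at $-\mathsf g(s_t)$, where the last term of $g_i$ attains its minimum. Thus (7.11) holds.

We have $H(0)=0$. The final point $x^{km}=\mathsf x(s_0)$ does not depend on $k$. The blocks of $Ax^{km}$ have mean $\frac{2\nu}3b(s_0)$, so one of them has norm at least $\frac43\varrho$. Bounding each maximum over $t$ from below by its piece $t=km$ gives
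$$H(x^{km})-H(x_*)\ge H(x^{km})\ge\tfrac13\varrho\,k^\alpha-C.$$

Finally, replace $f$ by $f-\langle A^\top y^0,\cdot\rangle$ and $g$ by $g+\langle y^0,\cdot\rangle$. This preserves $H$ and the primal iterates, and it moves the initial dual point to $0$. The new $g$ is $\gamma$-Lipschitz with $\gamma=Ck^\alpha$. Only finitely many vectors of $L^2(\mathbb R)$ occur, so we may restrict each block to their span. For large $k$,
$$H(X_k)-H(x_*)\ge ck^\alpha\ge c\,\gamma^2k^{-\alpha}.\qquad∎$$
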